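\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assM}{Assumption M}
\newtheorem*{assD}{Assumption D}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sgn}}

\begin{document}

\title{Confidence Intervals for Linear Combinations Based on Sparse
Estimators in High-Dimensional Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence intervals for the linear combinations $c'\theta$,
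all based on one sparse estimator, in a Gaussian regression with $k$
linearly independent regressors. Sparse means that each zero
coefficient is selected with probability at most $\delta\le1/16$. Each
interval must have coverage at least $1-\alpha\ge3/4$ at all parameter
values. Length is measured in least-squares standard errors, for the
worst $c$. For single coefficients and known variance, thresholding is
known to give length of order $\sqrt{\log(1/\delta)}$, whatever the
dimension. We show that for linear combinations every estimator, in
every design, needs length at least of order
$\sqrt{k\log(1+1/(k\delta))}$. A randomized estimator attains this
order in designs of bounded condition number, if the variance is known
or $n-k\ge3\max\{1,\lceil\log(1/(k\delta))\rceil\}$. For arbitrary
designs with $n-k\ge3$, we construct an unbiased randomized
modification of hard-thresholding with length $O(\sqrt v/\delta)$,
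where $v$ bounds the variance inflation factors. This bound is free of
$k$. It is of the exact worst-case order when $k\delta\ge1$ and
$v\ge\log(1/\delta)$. In contrast, for $\delta\le1/100$, componentwise
shrinkage of least squares always needs length at least of order
$\sqrt k$, and at least of order $k$ in some designs with $v=2$.
\end{abstract}

\section{Introduction}
\label{intro}

This paper is about the cost of reporting a sparse coefficient vector
in a linear regression with many, possibly correlated, regressors.
Readers of such a vector use it to compute contrasts, sums of effects
and fitted values at new design points. We determine how wide valid
confidence intervals around these quantities have to be.

For single coefficients the answer is well understood.
\cite{poe09} proves, in fixed dimension, that confidence sets based on
estimators which find the zeros consistently cannot shrink at the usual
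rate. His result covers linear functions of the parameter, but does not
quantify the role of the dimension. \cite{poesch10} compute the
shortest fixed-width intervals around hard-thresholding, the Lasso and
the adaptive Lasso for orthogonal regressors. Building on the
distribution theory of \cite{poesch11}, \cite{sch16} treats hard-,
soft- and adaptive soft-thresholding in any design of full column rank,
with known or estimated variance. Her Theorem~12 has a remarkable
feature. If the variance is known and the standardized least-squares
coefficients are thresholded at $h$, then a half-length of $h+O(1)$
standard errors suffices, regardless of the number $k$ of regressors
and of their correlations. In terms of the probability $\delta$ of
selecting a given irrelevant regressor, the cost of sparsity is a
factor of order $\sqrt{\log(1/\delta)}$. Later work constructs
confidence sets for the whole vector around the Lasso \citep{ewasch18}
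and the adaptive Lasso \citep{amasch23} in low-dimensional models.

We ask how far the dimension-free result of \cite{sch16} can be
extended from coefficients to linear combinations, if one is free to
choose the estimator. We only require coverage for one combination at a
time. The least-squares intervals meet this requirement with the usual
$t$-quantile, so no cost arises from multiplicity. The requirement is a
finite-sample relative of the plug-in property of \cite{bicrit03}. Note
that sparsity is imposed on the estimator and not on the parameter, in
contrast to the lower bounds of \cite{caiguo17} for confidence
intervals and of \cite{dersch23} for the bias-variance trade-off. We
are not aware of earlier bounds for our problem that track both $k$ and
$\delta$.

Let $a^*$ be the smallest half-length, in standard errors, that a
possibly randomized estimator with false selection probability at most
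$\delta$ can guarantee for every linear combination. For confidence
levels of at least $3/4$ and $\delta\le1/16$, we obtain the following
results. First, in every design, $a^*$ is at least of order
$$
\sqrt{k\log\bigl(1+1/(k\delta)\bigr)}.
$$
This is the exact order in designs of bounded condition number, provided
that the variance is known or that
$n-k\ge3\max\{1,\lceil\log(1/(k\delta))\rceil\}$. Thus the cost
$\sqrt{\log(1/\delta)}$ of the case $k=1$ grows to $\delta^{-1/2}$ at
$k\approx1/\delta$, and then it stops growing.

Second, a bound free of $k$ does not need a bounded condition number.
If all variance inflation factors are at most $v$ and $n-k\ge3$, then
$a^*=O(\sqrt v/\delta)$. The estimator achieving this is unbiased, and
each of its components equals a hard-thresholding estimate with
probability at least $1-\sqrt\delta$. An explicit design shows that the
order $\sqrt v/\delta$ cannot be improved when $k\delta\ge1$ and
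$v\ge\log(1/\delta)$. So correlation among the regressors can change
the exponent of $\delta$.

Third, the thresholding estimators themselves can be far from optimal.
For $\delta\le1/100$ they need half-length at least of order
$\sqrt{k\log(1/\delta)}$ in every design, and at least of order
$k\sqrt{\log(1/\delta)}$ in an equicorrelated design with $v=2$. The
same holds for every estimator that shrinks least squares componentwise.

Our constructions borrow from other fields. One of them reweights
randomly retained coefficients as in \cite{hortho52}. Random
sparsification with reweighting was applied to regression estimators by
\cite{bicrittsy10}, and it is studied as a compression method by
\cite{wanetal18} and \cite{baretal24}. The other construction is a
Gaussian walk that sticks to the hyperplanes it meets. This is the
device of \cite{lovmek15} in discrepancy theory; see also the cube
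method of \cite{devtil04} and the subgaussian rounding of
\cite{banetal19}. Our contribution on this side is to adapt these
devices to the false selection constraint and to the geometry of least
squares, and to prove that the resulting orders are optimal.

Section~\ref{model} sets up the problem and defines the estimators.
Sections~\ref{auxrand} and~\ref{auxarb} collect tools for the upper and
the lower bounds. The main results are in Section~\ref{confs}, and
Section~\ref{summ} concludes. Appendix~\ref{overview} tabulates the
results with their conditions, and Appendix~\ref{proofs} contains the
proofs.

\section{The Model and the Estimators}
\label{model}

\begin{assM}
We observe $y=X\theta+u$ with $u\sim N(0,\sigma^2I_n)$,
$\theta\in\R^k$ and $\sigma>0$. The $n\times k$ matrix $X$ is fixed and
has rank $k\ge1$. The numbers $\alpha$ and $\delta$ satisfy
$0<\alpha\le1/4$ and $0<\delta\le1/16$.
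\end{assM}

This assumption is in force throughout. Write
$\hat\theta_{LS}=(X'X)^{-1}X'y$. In the unknown-variance case we assume
$n>k$ and put $m=n-k$ and $\hat\sigma^2=\|y-X\hat\theta_{LS}\|^2/m$. In
the known-variance case we put $m=\infty$ and $\hat\sigma=\sigma$, and
estimators may depend on $\sigma$. Statements cover both cases unless
we say otherwise. Let $t_m$ be a Student variable with $m$ degrees of
freedom, standard normal for $m=\infty$, and define $q_m(x)$ by
$P(|t_m|>q_m(x))=x$. The standard normal distribution function and
density are $\Phi$ and $\phi$.

For $c\in\R^k$ let $d(c)=(c'(X'X)^{-1}c)^{1/2}$, so that
$\hat\sigma d(c)$ is the standard error of $c'\hat\theta_{LS}$. An
estimator is a measurable function of $y$ and of an independent
auxiliary random element with known distribution.

\begin{definition}
\label{length}
The class $\cE(\delta)$ consists of the estimators $\breve\theta$ such
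that, for every $i$,
$$
P_{\theta,\sigma}(\breve\theta_i\ne0)\le\delta
\quad\text{for all }(\theta,\sigma)\text{ with }\theta_i=0.
$$
The half-length $a(\breve\theta)$ is the infimum of all $a\ge0$ such that
\begin{equation}
\label{cover}
P_{\theta,\sigma}\bigl(c'\theta\in[c'\breve\theta-a\hat\sigma d(c),\,
c'\breve\theta+a\hat\sigma d(c)]\bigr)\ge1-\alpha
\quad\text{for all }c,\theta,\sigma,
\end{equation}
with $\inf\emptyset=\infty$. The optimal half-length is
$a^*(X,\delta)=\inf\{a(\breve\theta):\breve\theta\in\cE(\delta)\}$.
\end{definition}

The benchmark is $a(\hat\theta_{LS})=q_m(\alpha)$, for all $k$ and $X$.
An interval that contains $c'\breve\theta$ and has length at most
$a\hat\sigma d(c)$ lies inside the interval in (\ref{cover}). Hence our
lower bounds also apply to the lengths of asymmetric intervals.

Let $d_i^2=((X'X)^{-1})_{ii}$ and
$D=\operatorname{diag}(d_1,\dots,d_k)$. The correlation matrix of
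$\hat\theta_{LS}$ and its inverse are
$$
R=D^{-1}(X'X)^{-1}D^{-1},\qquad G=R^{-1}=DX'XD.
$$
We write $\|b\|_R=(b'Rb)^{1/2}$, so that $d(c)=\|Dc\|_R$. The design
enters our bounds through
$$
V=\max_iG_{ii},\qquad \Lambda=\lambda_{\max}(G),\qquad
B=\max_{s\in\{-1,1\}^k}s'Gs.
$$
Here $V$ is the largest (uncentered) variance inflation factor, and
$\Lambda$ is at most the condition number of $X'X$. We have
\begin{equation}
\label{design}
1\le V\le\Lambda,\qquad k\le B\le\min(k\Lambda,k^2V),\qquad
\|b\|_1\le\sqrt B\,\|b\|_R .
\end{equation}
Indeed, Cauchy--Schwarz gives $G_{ii}R_{ii}\ge1$, $|G_{ij}|\le V$ and
$s'b\le(s'Gs)^{1/2}\|b\|_R$, and averaging over $s$ gives
$B\ge\operatorname{tr}G$. Orthogonal regressors have $V=\Lambda=1$ and
$B=k$. With $\iota$ a vector of ones, the equicorrelated design
\begin{equation}
\label{equi}
X'X/n=(I_k+\iota\iota')/2
\end{equation}
has $G=\frac k{k+1}(I_k+\iota\iota')$, and therefore $V<2$, $\Lambda=k$
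and $B=k^2$.

Let $T=D^{-1}\hat\theta_{LS}/\hat\sigma$ be the vector of
$t$-statistics. The hard-, soft- and adaptive soft-thresholding
estimators with threshold $h>0$ have $i$-th component $\hat\sigma d_i$
times
$$
T_i\ind(|T_i|>h),\qquad \sign(T_i)(|T_i|-h)_+,\qquad
T_i(1-h^2/T_i^2)_+,
$$
respectively. Our $h$ is $n^{1/2}\eta_{i,n}$ in the notation of
\cite{sch16}. All three belong to $\cE(\delta)$ exactly when
$h\ge q_m(\delta)$. We denote the first one by $\tilde\theta_H$. The
following two estimators modify it by treating small $t$-statistics
randomly.

\begin{definition}
\label{ests}
Let $\tau\ge0$, $h\in(0,\infty]$ and $K>0$. Put
$T^0_i=T_i\ind(|T_i|>\tau)$ and $J=\{i:\tau<|T_i|\le h\}$.

(a) The \emph{sampling estimator} is
$\check\theta_P=\hat\sigma D\check T^P$. For $i\notin J$ we set
$\check T^P_i=T^0_i$. For $i\in J$ let $\pi_i=\min(1,T_i^2/K^2)$.
Independently over $i$, given $y$, we set $\check T^P_i=T_i/\pi_i$ with
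probability $\pi_i$, and $\check T^P_i=0$ otherwise.

(b) For $A\subseteq\{1,\dots,k\}$, let $\Gamma_A$ be the $k\times k$
matrix with block $(G_{AA})^{-1}$ on $A\times A$ and zeros elsewhere.
Let $W$ be a standard Brownian motion in $\R^k$, independent of $y$.
Start a process at $M(0)=T^0$ with active set $A=J$, and let
$dM=\Gamma_A^{1/2}dW$. Whenever active components reach zero, remove
them from $A$ and continue. There are at most $k$ such changes. The
\emph{walk estimator} is $\check\theta_W=\hat\sigma D\check T^W$, where
$\check T^W=M(K^2)$.
\end{definition}

On the scale of $\theta$, the active components of the walk move with
covariance $\hat\sigma^2(X_A'X_A)^{-1}$ per unit of time. This is the
estimated covariance of least squares in the active submodel. The other
components stay where they are.

\begin{remark}
Both estimators use $y$ only through $(\hat\theta_{LS},\hat\sigma)$. If
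$n-k\ge2$, the direction of the residual vector is independent of this
pair and has a known nonatomic distribution. It can then generate the
auxiliary randomness, so that our upper bounds are formally attained by
functions of $y$ alone.
\end{remark}

Finally, the two rates in our results are
$$
\psi_1=\sqrt{k\log\bigl(1+(k\delta)^{-1}\bigr)},\qquad
\psi_2=k\sqrt{\log\bigl(1+(k\delta)^{-2}\bigr)}.
$$
We always have $\psi_1\le\delta^{-1/2}$ and $\psi_2\le\delta^{-1}$. If
$k\delta\ge1$, the reverse inequalities hold up to the factor
$\sqrt{\log2}$. The letter $C$ denotes a positive absolute constant and
$C_\alpha$ a positive constant depending only on $\alpha$. Their values
may change between occurrences. The symbol $\asymp$ means equality up to
factors depending only on $\alpha$.

\section{Auxiliary Results: The Randomized Estimators}
\label{auxrand}

We first describe the randomization conditionally on the data.

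\begin{proposition}[Conditional distributions]
\label{cond}
We have $E(\check T^P\mid y)=E(\check T^W\mid y)=T^0$. Moreover, for
all $b\in\R^k$ and $i\in J$,
\begin{align}
\operatorname{Var}(b'\check T^P\mid y)&\le K^2\Lambda\|b\|_R^2,&
P(\check T^P_i\ne0\mid y)&\le T_i^2/K^2,\label{condP}\\
E\bigl(\exp\{b'(\check T^W-T^0)\}\mid y\bigr)&\le\exp(K^2\|b\|_R^2/2),&
P(\check T^W_i\ne0\mid y)&\le\sqrt V\,|T_i|/K.\label{condW}
\end{align}
\end{proposition}

Sampling has the better dependence on $K$ in its selection probability.
The walk has the better dependence on the design, since $V$ replaces
$\Lambda$. Integrating over the data gives the following bounds.

\begin{proposition}[Length and false selection]
\label{uncond}
For all choices of $\tau$, $h$ and $K$,
\begin{align*}
a(\check\theta_P)&\le q_m(\alpha/2)+\tau\sqrt B+K\sqrt{2\Lambda/\alpha},\\
a(\check\theta_W)&\le q_m(\alpha/2)+\tau\sqrt B+K\sqrt{2\log(4/\alpha)}.
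\end{align*}
If $\theta_i=0$, then
\begin{align*}
P_{\theta,\sigma}(\check\theta_{P,i}\ne0)&\le
P(|t_m|>h)+K^{-2}E\bigl[t_m^2\ind(|t_m|>\tau)\bigr],\\
P_{\theta,\sigma}(\check\theta_{W,i}\ne0)&\le
P(|t_m|>h)+\sqrt V\,K^{-1}E\bigl[|t_m|\ind(|t_m|>\tau)\bigr].
\end{align*}
\end{proposition}

\section{Auxiliary Results: Arbitrary Sparse Estimators}
\label{auxarb}

All lower bounds use only the value $\sigma=1$. For this value we write
$$
\mu=D^{-1}\theta,\qquad Z=D^{-1}\hat\theta_{LS}=\mu+N,\qquad
\breve\mu=D^{-1}\breve\theta,
$$
so that $N$ is centered normal with covariance $R$. Let $R_i$ be the
$i$-th column of $R$.

An estimator may use all of the data to decide whether to select the
$i$-th regressor. The next lemma shows that membership in $\cE(\delta)$
nevertheless acts like a one-dimensional size constraint.

\begin{lemma}
\label{select}
Let $\breve\theta\in\cE(\delta)$. For each $i$ there is a measurable
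function $p_i:\R\times\R^k\to[0,1]$ such that, for every $\mu\in\R^k$
and with $\nu=\mu-\mu_iR_i$,
$$
P_\mu(\breve\mu_i\ne0\mid Z_i)=p_i(Z_i,\nu)
\qquad\text{and}\qquad
\int p_i(z,\nu)\phi(z)\,dz\le\delta .
$$
\end{lemma}

It follows that a block of small coefficients is often estimated as
zero in its entirety. This gives a first lower bound.

\begin{proposition}
\label{block}
Let $F\subseteq\{1,\dots,k\}$ be nonempty, and suppose that the columns
of $X$ in $F$ are orthogonal to the remaining columns, if there are
any. Let $\zeta,\rho>0$ satisfy
$$
P\Bigl(\max_{i\in F}|N_i|>\rho\Bigr)\le\frac14,\qquad
|F|\,\delta\exp(\zeta\rho+\zeta^2/2)\le\frac14 .
$$
Then $a^*(X,\delta)\ge\frac12\zeta\sqrt{s'Gs}$ for every vector $s$ with
entries $\pm1$ on $F$ and $0$ elsewhere. If the variance is known, the
factor $\frac12$ can be dropped.
\end{proposition}

\section{Main Results: Confidence Intervals}
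\label{confs}

We begin with the thresholding estimators, then bound $a^*$ from below
and above, and finally compare the resulting lengths.

\subsection{Thresholding and Other Shrinkage Estimators}

The biases of the individual components of a shrinkage estimator can
add up in a linear combination. The quantity $B$ measures how much.

\begin{proposition}
\label{shrink}
(a) Let $\delta\le1/100$. If $\breve\theta\in\cE(\delta)$ satisfies
$|\breve\theta_i|\le|\hat\theta_{LS,i}|$ for all $i$, then
$$
a(\breve\theta)\ge\sqrt B\,\Phi^{-1}(1-\delta)/12 .
$$
(b) Each of the three thresholding estimators with threshold $h$ has
half-length at most $q_m(\alpha)+h\sqrt B$.

\noindent
(c) If the variance is known and $4k\delta<1$, then
$$
\sqrt B\Bigl(\sqrt{2\log(2/\delta)}-\sqrt{2\log(8k)}\Bigr)\le
a^*(X,\delta)\le q_\infty(\alpha)+\sqrt{2B\log(2/\delta)} .
$$
\end{proposition}

For known variance, $\delta\le1/100$ and $h=q_\infty(\delta)$, parts
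(a) and (b) show that thresholding has half-length
$\asymp\sqrt{B\log(1/\delta)}$. Since $B\ge k$, coverage of one
combination at a time already costs at least the order $\sqrt k$ that
Scheff\'e's method pays for simultaneous coverage. By part (c), this is
unavoidable if $\delta$ is very small. When
$\log(8k)/\log(1/\delta)\to0$, the ratio of the half-length for
thresholding to $a^*$ tends to one, uniformly over designs.

\subsection{A Lower Bound for All Estimators}

\begin{theorem}
\label{lower}
There is an absolute constant $C$ such that, for every design and for
known as well as unknown variance,
$$
a^*(X,\delta)\ge\frac1C\sqrt{k\log\Bigl(1+\frac1{k\delta}\Bigr)} .
$$
\end{theorem}

No moment or equivariance condition is imposed on the estimators. The
difficulty in the proof is that an estimator could use a few selected
components to cancel the bias of all the others. We draw the parameter
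and the combination at random, in such a way that components with large
$t$-statistics usually do not enter the combination. Cancellation then
requires very large estimates, and these are exposed by a second,
independent random combination.

\subsection{Intervals Attaining the Bounds}

\subsubsection{A bound free of the dimension}

\begin{theorem}
\label{free}
Let $m\ge3$. The walk estimator with $\tau=0$, $h=q_m(\delta/2)$ and
$K=4\sqrt V/\delta$ has the following properties.

\noindent
(a) It is unbiased for $\theta$ and belongs to $\cE(\delta)$.

\noindent
(b) Its half-length satisfies
$$
a(\check\theta_W)\le q_m(\alpha/2)+\frac4\delta\sqrt{2V\log(4/\alpha)} .
$$
(c) If $\tilde\theta_H$ uses the same threshold $h$, then
$P_{\theta,\sigma}(\check\theta_{W,i}\ne\tilde\theta_{H,i})\le
h\delta/4\le\sqrt\delta$ for all $i$, $\theta$ and $\sigma$.
\end{theorem}

By part (c), the hard-thresholding intervals of \cite{sch16} for single
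coefficients lose at most $\sqrt\delta$ in coverage when they are
recentered at $\check\theta_{W,i}$. The effect on linear combinations
is much greater. In the design (\ref{equi}) with a fixed
$\delta\le1/100$, hard-thresholding needs a half-length at least
proportional to $k$, whereas the half-length for the walk stays bounded.

\subsubsection{The optimal order}

If $k\delta<1$, it pays to accept some bias by taking $\tau>0$. For
unknown variance we then need the following condition, which reduces to
$n-k\ge3$ when $k\delta\ge1$. It always holds for known variance.

\begin{assD}
$m\ge3\max\{1,\lceil\log(1/(k\delta))\rceil\}$.
\end{assD}

\begin{theorem}
\label{upper}
Under Assumption D,
$$
\psi_1/C\;\le\;a^*(X,\delta)\;\le\;
C_\alpha\min\bigl\{\sqrt\Lambda\,\psi_1,\ \sqrt V\,\psi_2\bigr\}.
$$
The two upper bounds are achieved by the sampling estimator and by the
walk estimator, respectively. In particular,
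$a^*(X,\delta)\asymp\psi_1$ for orthogonal regressors.
\end{theorem}

\subsubsection{A least favorable design}

Neither upper bound can be improved in general. In particular, the walk
is not responsible for the loss from $\delta^{-1/2}$ to $\delta^{-1}$.

\begin{theorem}
\label{worst}
Let $k\ge2$ and $v\ge2$, and put
$\omega=\min\{1,\sqrt{v/\log\min(k,1/\delta)}\}$. There is an
$n\times k$ design with $v/2\le V\le v$ and
$$
a^*(X,\delta)\ge\frac\omega C
\max\bigl\{\sqrt\Lambda\,\psi_1,\ \sqrt V\,\psi_2\bigr\}.
$$
Consequently, if Assumption D holds and also
$v\ge\log\min(k,1/\delta)$, then
$$
\sup_{X:\,V\le v}a^*(X,\delta)\asymp
k\sqrt{v\log\bigl(1+(k\delta)^{-2}\bigr)} .
$$
\end{theorem}

The design contains a block whose size is of order $\min(k,1/\delta)$.
Within the block, the least-squares errors share a strong common
factor, so that typically none of them is large. At the same time, one
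contrast in the block is estimated very precisely.

\subsection{Comparison of Lengths}

We now let $k$, $X$ and $\delta$ depend on $n$, with $\alpha$ fixed. If
$V$ is bounded and $n-k\ge3$, Theorem~\ref{free} has two consequences.
Conservative selection with a fixed $\delta$ is compatible with
intervals of the standard order for all linear combinations. Consistent
selection, in the sense that $\delta\to0$, is compatible with a
half-length that diverges arbitrarily slowly, however fast $k$ grows.
The next result locates the range in which thresholding loses nothing
in order.

\begin{corollary}
\label{compare}
Suppose that the variance is known, $k\to\infty$, $\Lambda$ is bounded
and $\delta\le1/100$. Let $\tilde\theta$ be any of the three
thresholding estimators with $h=q_\infty(\delta)$. Then
$a(\tilde\theta)/a^*(X,\delta)$ is bounded if and only if
$$
\limsup_{n\to\infty}\frac{\log k}{\log(1/\delta)}<1 .
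$$
\end{corollary}

In this setting the BIC-type threshold $h=\sqrt{\log n}$ gives the
optimal order exactly when $\limsup\log k/\log n<1/2$. The threshold
$h=\sqrt{2\log k}$ has $\delta\asymp1/(k\sqrt{\log k})$. It gives a
half-length of order $\sqrt{k\log k}$, while the optimum for the same
$\delta$ is of order $\sqrt{k\log\log k}$.

For a numerical illustration, take orthogonal regressors, known
variance and $\alpha=\delta=0.05$. Soft-thresholding then uses
$h\approx1.96$. As all $\theta_i\to\infty$, its standardized error for
$c=D^{-1}\iota$ tends to $N(-h\sqrt k,1)$, so its half-length is at
least $h\sqrt k$. The sampling estimator with $\tau=0$, $h=\infty$ and
$K^2=20$ belongs to $\cE(0.05)$. It is unbiased, and by (\ref{condP})
it inflates the variance of each combination by at most $21$.
Chebyshev's inequality bounds its half-length by $\sqrt{420}<20.5$ for
every $k$. This improves on soft-thresholding once $k\ge110$, although
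it remains far above the least-squares value $1.96$.

\section{Summary}
\label{summ}

The cost $\sqrt{\log(1/\delta)}$ of sparsity for single coefficients
does not carry over to linear combinations in high dimensions, for any
estimator. A cost free of the dimension is nevertheless possible. Under
Assumption M, with $k\delta\ge1$ and $m\ge3$, the optimal half-length
has order $\delta^{-1/2}$ in designs of bounded condition number. It
has order $\sqrt v/\delta$ in the worst design with variance inflation
at most $v$, provided that $v\ge\log(1/\delta)$. For $\delta\le1/100$,
no bound free of $k$ is possible unless some estimates are allowed to
exceed the least-squares estimates in absolute value.

We have not optimized the constants, and the one in
Theorem~\ref{lower} is very large. For $2\le v<\log\min(k,1/\delta)$,
our worst-case bounds differ by the factor $1/\omega$ of
Theorem~\ref{worst}. The exact order in that range remains open.

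\appendix

\section{Overview of Assumptions and Results}
\label{overview}

The table lists the bounds on the half-length up to constants.
Assumption M is needed everywhere.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
estimators and designs & bound & further conditions & result\\
\hline\hline
shrinkage, every $X$ & $\gtrsim\sqrt{B\log(1/\delta)}$ &
$\delta\le1/100$ & Prop.~\ref{shrink}(a)\\
thresholding, every $X$ & $\lesssim\sqrt{B\log(1/\delta)}$ &
$m=\infty$, $h=q_\infty(\delta)$ & Prop.~\ref{shrink}(b)\\
all of $\cE(\delta)$, every $X$ & $\gtrsim\psi_1$ & none &
Thm.~\ref{lower}\\
unbiased walk, every $X$ & $\lesssim\sqrt V/\delta$ & $m\ge3$ &
Thm.~\ref{free}\\
sampling, every $X$ & $\lesssim\sqrt\Lambda\,\psi_1$ & Assumption D &
Thm.~\ref{upper}\\
walk, every $X$ & $\lesssim\sqrt V\,\psi_2$ & Assumption D &
Thm.~\ref{upper}\\
all of $\cE(\delta)$, some $X$ with $V\le v$ &
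$\gtrsim\omega\sqrt v\,\psi_2$ & $k\ge2$, $v\ge2$ & Thm.~\ref{worst}\\
\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{proofs}

\subsection{Proofs for Section~\ref{auxrand}}

We use two standard facts about a continuous martingale $L$ with
$L(0)=0$; see \citet[Chapters IV and V]{revyor99}. First,
$\exp(L-\langle L\rangle/2)$ is a supermartingale. Second, by the
Dambis--Dubins--Schwarz theorem, $L(t)=W^*(\langle L\rangle_t)$ for a
standard Brownian motion $W^*$ on a possibly enlarged probability space.

\begin{proof}[Proof of Proposition~\ref{cond}]
We condition on $y$ throughout. For $i\in J$, the variable
$\check T^P_i$ has mean $T_i$ and variance $T_i^2(1/\pi_i-1)\le K^2$.
By independence,
$\operatorname{Var}(b'\check T^P)\le K^2\|b\|^2\le K^2\Lambda\|b\|_R^2$.
The selection probability is $\pi_i\le T_i^2/K^2$.

For the walk, note that
$$
b'\Gamma_Ab=\max\{2b'x-x'Gx:\ x_i=0\text{ for all }i\notin A\}.
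$$
Dropping the constraint gives $b'\Gamma_Ab\le b'Rb$. Taking for $b$ the
$i$-th unit vector, with $i\in A$, and $x=b/G_{ii}$ gives
$(\Gamma_A)_{ii}\ge1/G_{ii}\ge1/V$.

The process $b'(M-T^0)$ is a continuous martingale with quadratic
variation at most $K^2\|b\|_R^2$ at time $K^2$. This proves the claim
about the mean and the first part of (\ref{condW}).

Now let $i\in J$, and write $M_i(t)=T_i+W^*(\langle M_i\rangle_t)$. A
component that reaches zero stays there. Hence, if $M_i(K^2)\ne0$, then
$M_i$ has no zero on $[0,K^2]$ and $i$ is active during this whole
period. In that case $\langle M_i\rangle_{K^2}\ge K^2/V$, and so
$T_i+W^*$ has no zero on $[0,K^2/V]$. By the reflection principle, the
last event has probability
$2\Phi(\sqrt V|T_i|/K)-1\le\sqrt V|T_i|/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{uncond}]
Let $c\ne0$ and $b=Dc$. For either estimator,
\begin{equation}
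\label{decomp}
\frac{c'(\check\theta-\theta)}{\hat\sigma d(c)}
=\frac{c'(\hat\theta_{LS}-\theta)}{\hat\sigma d(c)}
+\frac{b'(T^0-T)}{\|b\|_R}+\frac{b'(\check T-T^0)}{\|b\|_R}.
\end{equation}
We bound the absolute values of the three terms. The first term is
distributed as $t_m$, so it exceeds $q_m(\alpha/2)$ with probability
$\alpha/2$. The second is at most
$\tau\|b\|_1/\|b\|_R\le\tau\sqrt B$ by (\ref{design}). For the sampling
estimator, the third exceeds $K\sqrt{2\Lambda/\alpha}$ with probability
at most $\alpha/2$, by (\ref{condP}) and Chebyshev's inequality. For
the walk, (\ref{condW}) shows that it exceeds $x$ with probability at
most $2\exp(-x^2/(2K^2))$, which equals $\alpha/2$ at
$x=K\sqrt{2\log(4/\alpha)}$.

If $\theta_i=0$, then $T_i$ is distributed as $t_m$. The $i$-th
estimate can be nonzero only if $|T_i|>h$ or $i\in J$. The last two
claims now follow from Proposition~\ref{cond}.
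\end{proof}

\subsection{Proofs for Section~\ref{auxarb}}

The following conventions apply to all proofs of lower bounds. We fix
$\sigma=1$, an estimator $\breve\theta\in\cE(\delta)$ and a finite $a$
satisfying (\ref{cover}). Let $U$ consist of the least-squares residual
vector and the auxiliary random element. Then $U$ is independent of
$Z$, its distribution does not depend on $\mu$, and $\breve\mu$ is a
function of $(Z,U)$. Moreover, $\hat\sigma$ is a function of $U$ with
$E\hat\sigma^2=1$. With $\Delta=\breve\mu-\mu$, condition (\ref{cover})
implies
\begin{equation}
\label{cov}
P_\mu\bigl(|b'\Delta|>a\hat\sigma\|b\|_R\bigr)\le1/4
\quad\text{for all }\mu,b\in\R^k .
\end{equation}
By Fubini's theorem, (\ref{cov}) remains true for a random pair
$(\mu,b)$ that is independent of $(N,U)$. By Markov's inequality, for
$x>0$,
\begin{equation}
\label{markov}
P(a\hat\sigma\ge x)\ge p\quad\text{implies}\quad a\ge x\sqrt p .
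\end{equation}

\begin{proof}[Proof of Lemma~\ref{select}]
The vector $N^\perp=N-N_iR_i$ is uncorrelated with $N_i$, and hence
independent of it. We have $Z=Z_iR_i+\nu+N^\perp$. Therefore the first
claim holds with
$$
p_i(z,\nu)=P\bigl(\breve\mu_i(zR_i+\nu+N^\perp,U)\ne0\bigr).
$$
Since $R_{ii}=1$, we have $\nu_i=0$. Applying the first claim at the
parameter $\nu$ gives
$\int p_i(z,\nu)\phi(z)\,dz=P_\nu(\breve\mu_i\ne0)\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{block}]
Take $\mu=\zeta s$. For $i\in F$ and $|z-\mu_i|\le\rho$,
$$
\phi(z-\mu_i)/\phi(z)=\exp\{\mu_i(z-\mu_i)+\mu_i^2/2\}
\le\exp(\zeta\rho+\zeta^2/2).
$$
Lemma~\ref{select} thus gives
$P_\mu(\breve\mu_i\ne0,\,|N_i|\le\rho)\le\delta\exp(\zeta\rho+\zeta^2/2)$.
By the two hypotheses, $\breve\mu$ vanishes on $F$ with probability at
least $1/2$.

The matrix $G=DX'XD$ is block diagonal with respect to $F$, so $b=Gs$
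is supported on $F$. Also $\|b\|_R^2=s'Gs$. If $\breve\mu$ vanishes on
$F$, then $|b'\Delta|=\zeta s'Gs$. Together with (\ref{cov}), this gives
$P(a\hat\sigma\ge\zeta\sqrt{s'Gs})\ge1/4$. Now apply (\ref{markov}), or
use $\hat\sigma=1$ if the variance is known.
\end{proof}

\subsection{Proofs for Section~\ref{confs}}

\begin{proof}[Proof of Proposition~\ref{shrink}]
(a) Put $\zeta=\Phi^{-1}(1-\delta)/2$, so that $\zeta\ge1.16$. Choose a
sign vector $s$ with $s'Gs=B$, and take $\mu=\zeta s$. Let
$f(z)=|z|\exp(\zeta z-\zeta^2/2)$. By Lemma~\ref{select}, after the
substitution $z\mapsto s_iz$,
$$
E_\mu|\breve\mu_i|\le E_\mu\bigl[|Z_i|\ind(\breve\mu_i\ne0)\bigr]
=\int p(z)f(z)\phi(z)\,dz
$$
for some function $0\le p\le1$ with $\int p\phi\le\delta$.

The function $f$ increases on $[0,\infty)$, and for $z<0$ we have
$|z|\exp(\zeta z)\le1/\zeta<1$. Hence $f(z)\le f(2\zeta)$ for
$z\le2\zeta$ and $f(z)\ge f(2\zeta)$ for $z>2\zeta$. So
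$(p(z)-\ind(z>2\zeta))(f(z)-f(2\zeta))\le0$ for all $z$. We integrate
against $\phi$ and use $\Phi(-2\zeta)=\delta$ to obtain
$$
E_\mu|\breve\mu_i|\le\int_{2\zeta}^\infty z\phi(z-\zeta)\,dz
=\zeta\bigl(\Phi(-\zeta)+\phi(\zeta)/\zeta\bigr)\le0.3\,\zeta .
$$
The last step holds because the expression in parentheses is decreasing
and is below $0.299$ at $\zeta=1.16$.

Let $b=Gs$. Then $\|b\|_R=\sqrt B$ and $b'\mu=\zeta B$, and
$\|b\|_1\le B$ by (\ref{design}). By Markov's inequality,
$|b'\breve\mu|\le\zeta B/2$ with probability at least $0.4$. With
(\ref{cov}) we get $P(a\hat\sigma\ge\zeta\sqrt B/2)\ge0.15>1/9$. Now
(\ref{markov}) gives $a\ge\zeta\sqrt B/6$.

(b) The $i$-th component of each thresholding estimator differs from
$\hat\theta_{LS,i}$ by at most $h\hat\sigma d_i$. The claim follows as
for the first two terms of (\ref{decomp}).

(c) The upper bound is (b) with
$h=q_\infty(\delta)\le\sqrt{2\log(2/\delta)}$. For the lower bound,
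apply Proposition~\ref{block} with $F=\{1,\dots,k\}$,
$\rho=\sqrt{2\log(8k)}$ and $\zeta=\sqrt{2\log(2/\delta)}-\rho>0$. Its
hypotheses hold because $2k\exp(-\rho^2/2)=1/4$ and
$\zeta\rho+\zeta^2/2=\log(1/(4k\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Step 1: We show that $a\ge1/8$. The distributions of $(Z,U)$ under
$\mu=0$ and $\mu=R_1/2$ have total variation distance
$2\Phi(1/4)-1<0.2$. Apply (\ref{cov}) at both parameters, with $b$ the
first unit vector. Under $\mu=0$, the events
$|\breve\mu_1|\le a\hat\sigma$ and $|\breve\mu_1-1/2|\le a\hat\sigma$
then have probabilities at least $0.75$ and $0.55$. Hence
$P(a\hat\sigma\ge1/4)\ge0.3$, and (\ref{markov}) gives the claim.

\smallskip
Step 2: We randomize the parameter and the combination. Fix
$\zeta\ge6$. Let $\eps$ be uniform on $\{-1,1\}^k$, let
$\gamma\sim N(0,R)$ and let $g\sim N(0,I_k)$, where
$\eps,\gamma,g,N,U$ are independent. Put
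$$
\mu=\zeta\eps+\gamma,\qquad b_i=\eps_i\ind(|\gamma_i|\le3).
$$
The signs are independent of $\gamma$ and $R_{ii}=1$, so
$E(\hat\sigma^2\|b\|_R^2)\le k$. Likewise
$E(\hat\sigma^2\|g\|_R^2)=k$. By (\ref{cov}) and Markov's inequality,
\begin{equation}
\label{e1}
P\bigl(|b'\Delta|>10a\sqrt k\bigr)\le0.26,
\end{equation}
and the same holds with $g$ in place of $b$. Since $g$ is independent
of $\Delta$, we have
$P(|g'\Delta|<\|\Delta\|/10)\le2\Phi(0.1)-1<0.08$. Therefore
\begin{equation}
\label{e2}
P\bigl(\|\Delta\|>100a\sqrt k\bigr)\le0.34 .
\end{equation}
Next, $b_i\mu_i\ge(\zeta/2)\ind(|\gamma_i|\le3)$. The expected number of
indices with $|\gamma_i|>3$ is below $0.003k$, and
$E\|\mu\|^2=k(\zeta^2+1)\le2k\zeta^2$. Markov's inequality gives
\begin{equation}
\label{e3}
P(b'\mu<\zeta k/4)\le0.01,\qquad
P\bigl(\|\mu\|>10\zeta\sqrt k\bigr)\le0.02 .
\end{equation}

\smallskip
Step 3: We bound $b'\breve\mu$. Let $Y=\gamma+N$, so that
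$Z=\zeta\eps+Y$, and let $\mathcal F$ be the $\sigma$-field generated
by $(\eps,Y,U)$. Then $\breve\mu$ is $\mathcal F$-measurable. The vector
$\gamma-Y/2=(\gamma-N)/2$ is independent of $\mathcal F$ and has
distribution $N(0,R/2)$. Hence $E(|b_i|\mid\mathcal F)=w(Y_i)$ for a
function $w$ satisfying
$$
0\le w(x)\le\exp\{-(|x|-6)_+^2/4\}.
$$
Define $Q\ge0$ by $Q^2=\sum_iw(Y_i)^2\ind(\breve\mu_i\ne0)$. By
Cauchy--Schwarz,
$$
E(|b'\breve\mu|\mid\mathcal F)\le\sum_iw(Y_i)|\breve\mu_i|
\le Q\|\breve\mu\|.
$$
The conditional Markov inequality gives
\begin{equation}
\label{e4}
P\bigl(|b'\breve\mu|>10Q\|\breve\mu\|\bigr)\le0.1 .
\end{equation}

\smallskip
Step 4: We bound $Q$. Fix $i$ and let
$$
\nu=\mu-\mu_iR_i=\zeta(\eps-\eps_iR_i)+(\gamma-\gamma_iR_i).
$$
By Lemma~\ref{select}, the conditional probability of
$\breve\mu_i\ne0$ given $(\eps,\gamma,Y_i)$ is
$p_i(Y_i+\zeta\eps_i,\nu)$. The vector $\gamma-\gamma_iR_i$ is
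independent of $\gamma_i$, so $(\eps,\nu)$ is independent of
$Y_i\sim N(0,2)$. Let $\phi_2$ be the density of $Y_i$. Using
$\phi(x+\zeta\eps_i)\ge\phi(|x|+\zeta)$ and the integral bound in
Lemma~\ref{select}, we get
$$
E\bigl[w(Y_i)^2\ind(\breve\mu_i\ne0)\bigr]
=E\int w(x)^2p_i(x+\zeta\eps_i,\nu)\phi_2(x)\,dx
\le\delta\sup_x\frac{w(x)^2\phi_2(x)}{\phi(|x|+\zeta)} .
$$
The logarithm of the last ratio is at most
$$
-\tfrac12(|x|-6)_+^2-\tfrac14x^2+\tfrac12(|x|+\zeta)^2 .
$$
For $|x|\le6$ this is at most $2\zeta^2$. For $|x|>6$ it equals
$$
-\tfrac14x^2+(6+\zeta)|x|-18+\tfrac12\zeta^2
\le(6+\zeta)^2+\tfrac12\zeta^2\le5\zeta^2 .
$$
Summing over $i$ gives $EQ^2\le k\delta\exp(5\zeta^2)$, and so
\begin{equation}
\label{e5}
P\bigl(Q>10\sqrt{k\delta}\exp(5\zeta^2/2)\bigr)\le0.01 .
\end{equation}

\smallskip
Step 5: The bounds in (\ref{e1})--(\ref{e5}) sum to $0.74$, so there is
an outcome at which none of these events occurs. At this outcome we use
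$b'\mu\le|b'\Delta|+|b'\breve\mu|$ and
$\|\breve\mu\|\le\|\Delta\|+\|\mu\|$. After division by $\sqrt k$ we
obtain the deterministic inequality
\begin{equation}
\label{key}
\frac{\zeta\sqrt k}4\le10a+10^4(a+\zeta)\sqrt{k\delta}\,\exp(5\zeta^2/2)
\qquad\text{for all }\zeta\ge6 .
\end{equation}

Suppose first that $k\delta\le\exp(-216)$, and take
$\zeta^2=\frac16\log(1/(k\delta))\ge36$. The coefficient of $a+\zeta$
in (\ref{key}) is then $10^4\exp(-\zeta^2/2)<1/8$. Hence
$\zeta\sqrt k/8\le11a$. Since
$\psi_1^2\le2k\log(1/(k\delta))=12k\zeta^2$, the claim follows.

If $k\delta>\exp(-216)$, take $\zeta=6$. As
$1\le\exp(108)\sqrt{k\delta}$, inequality (\ref{key}) gives
$\sqrt k\le C(a+6)\sqrt{k\delta}$. By Step 1, $a+6\le49a$. Thus
$\psi_1\le\delta^{-1/2}\le Ca$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
Since $\tau=0$, we have $T^0=T$. Proposition~\ref{cond} shows that
$\check\theta_W$ is integrable and that
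$E(\check\theta_W\mid y)=\hat\theta_{LS}$, so it is unbiased. For
$m\ge3$ we have $Et_m^2\le3$. By Proposition~\ref{uncond}, the false
selection probability is at most $\delta/2+\sqrt3\,\delta/4<\delta$.
This proves (a), and (b) is contained in the same proposition.

For (c), the two estimates of $\theta_i$ differ only if $i\in J$ and
$\check T^W_i\ne0$. By (\ref{condW}) this has probability at most
$\sqrt Vh/K=h\delta/4$. Chebyshev's inequality gives $h^2\le6/\delta$,
so $h\delta/4\le\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
The lower bound is Theorem~\ref{lower}. For the upper bounds we apply
Proposition~\ref{uncond} with $h=q_m(\delta/2)$. Since $m\ge3$, we have
$Et_m^2\le3$ and $q_m(\alpha/2)\le\sqrt{6/\alpha}$.

Let $k\delta\ge1$ and $\tau=0$. With $K^2=6/\delta$, the sampling
estimator belongs to $\cE(\delta)$ and has half-length at most
$C_\alpha\sqrt{\Lambda/\delta}$. Theorem~\ref{free} gives the bound
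$C_\alpha\sqrt V/\delta$ for the walk. In this range
$\delta^{-1/2}\le C\psi_1$ and $\delta^{-1}\le C\psi_2$.

Now let $k\delta<1$. Put $j=\lceil\log(1/(k\delta))\rceil\ge1$ and
$\tau=3\sqrt j$. Since $m\ge3j$, the inequality of arithmetic and
geometric means gives
$$
Et_m^{2j}=\prod_{l=1}^j\frac{2l-1}{1-2l/m}
\le3^j\prod_{l=1}^j(2l-1)\le(3j)^j .
$$
Hence, for $r\in\{1,2\}$,
$$
E\bigl[|t_m|^r\ind(|t_m|>\tau)\bigr]\le\tau^{r-2j}(3j)^j
=\tau^r3^{-j}\le\tau^rk\delta .
$$
Thus the sampling estimator with $K^2=2k\tau^2$ and the walk estimator
with $K=2k\tau\sqrt V$ both belong to $\cE(\delta)$. By
Proposition~\ref{uncond} and $B\le\min(k\Lambda,k^2V)$, their
half-lengths are at most $C_\alpha\sqrt{\Lambda kj}$ and
$C_\alpha k\sqrt{Vj}$, respectively. Finally,
$j\le3\log(1+(k\delta)^{-1})\le3\log(1+(k\delta)^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
Step 1: We construct the design. Let $\ell$ be the largest even integer
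not exceeding $\min(k,1/(8\delta))$. Then $\ell\ge2$ and
$\ell\ge\frac12\min(k,1/(8\delta))$. Choose $s\in\{-1,1\}^\ell$ with
$s'\iota=0$, and put
$$
\Pi=ss'/\ell,\qquad \kappa=2/v,\qquad
\kappa_0=\kappa(1-\ell^{-1}+\ell^{-2})\le\kappa\le1 .
$$
The $\ell\times\ell$ matrix
$$
R^0=(1-\kappa_0)\iota\iota'+\kappa(I_\ell-\Pi)+(\kappa/\ell)\Pi
$$
is positive definite and has unit diagonal. Let $R$ be block diagonal
with blocks $R^0$ and $I_{k-\ell}$, and take any $X$ with $X'X=R^{-1}$.

The vector $s$ is an eigenvector of $R^0$ with eigenvalue
$\kappa/\ell$, and all other eigenvalues of $R$ are at least $\kappa$.
Hence, in the order of symmetric matrices,
$$
(\ell/\kappa)\Pi\le(R^0)^{-1}\le(\ell/\kappa)\Pi+\kappa^{-1}I_\ell .
$$
Extending $s$ by zeros, we conclude that
$$
v/2\le V\le v,\qquad \Lambda=\ell v/2,\qquad s'Gs=\ell^2v/2 .
$$

Step 2: We apply Proposition~\ref{block} with $F=\{1,\dots,\ell\}$. On
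$F$ the errors have the same joint distribution as
$\sqrt{1-\kappa_0}\,N_0+N_i'$, where $N_0$ is standard normal and each
$N_i'$ is centered normal with variance $\kappa_0$. For
$\rho=2+\sqrt{2\kappa\log(10\ell)}$ we therefore have
$$
P\Bigl(\max_{i\in F}|N_i|>\rho\Bigr)\le2\Phi(-2)+\frac{2\ell}{10\ell}
<\frac14 .
$$
Put $L=\log(1/(4\ell\delta))\ge\log2$ and $\zeta=\sqrt L/(2\rho)$. Then
$\zeta\rho+\zeta^2/2\le\sqrt L/2+L/32\le L$, which is the second
hypothesis. Since $2\le\ell\le\min(k,1/\delta)$, we have
$\rho\le C/\omega$. It follows that
$$
a^*(X,\delta)\ge\frac{\sqrt L}{4\rho}\,\ell\sqrt{v/2}
\ge\frac\omega C\max\bigl\{\sqrt{\Lambda\ell L},\ \ell\sqrt{VL}\bigr\}.
$$

Step 3: It remains to show that $\psi_1^2\le C\ell L$ and
$\psi_2^2\le C\ell^2L$. If $k\delta\ge1/8$, this follows from
$\ell\ge1/(16\delta)$, $L\ge\log2$, $\psi_1^2\le1/\delta$ and
$\psi_2\le1/\delta$. Otherwise $x=1/(k\delta)>8$ and
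$k/2\le\ell\le k$. Then $L\ge\log(x/4)\ge\frac13\log x$, while
$\log(1+x)\le\log(1+x^2)\le3\log x$. This proves the first claim. The
second follows by combining it with Theorem~\ref{upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{compare}]
By Proposition~\ref{shrink}(a,b), Theorem~\ref{upper} and
$k\le B\le k\Lambda$, the square of $a(\tilde\theta)/a^*(X,\delta)$
lies between two positive constant multiples of
$$
\frac{\log(1/\delta)}{\log(1+1/(k\delta))}.
$$
The denominator is at least $\log(1/\delta)-\log k$, so the stated
condition is sufficient.

If the condition fails, pass to a subsequence along which $\delta$
converges and $\log k/\log(1/\delta)$ has a limit in $[1,\infty]$. If
$\delta$ has a positive limit, the denominator tends to zero. If
$\delta\to0$, the denominator is at most
$\log2+(\log(1/\delta)-\log k)_+=o(\log(1/\delta))$. In both cases the
ratio diverges.
\end{proof}

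\end{document}
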